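# A Short Convergence Proof for the Auxiliary Problem Method Under the Pseudo-Dunn Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality in a Banach space whose operator has the pseudo-Dunn property. Apply the auxiliary problem method with a differentiable, strongly convex auxiliary function and nonincreasing steps that are sufficiently small and bounded away from zero. We give a short, self-contained proof of the known theorem that the iterates are well defined and bounded and that, for a weak-to-norm upper semicontinuous operator, their weak cluster points are solutions. The proof does not need the usual Lipschitz condition on the derivative of the auxiliary function. One further paragraph removes the continuity assumption on the operator.

## §1 Introduction

The auxiliary problem method for variational inequalities is due to Cohen [6]. Zhu and Marcotte [14] studied it under the Dunn (cocoercivity) property, and El Farouq [9] under the weaker pseudo-Dunn property. Extensions to variational-like inequalities appear in [12, 13], and a general Banach space theory for monotone operators in [4].

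Our subject is the main theorem of [1], its Theorem 3.4, which is a Banach space version of El Farouq's result. We prove it as Theorem 3.2 below. The Lyapunov function is the one in [1], but we extract a different quantity from it.

Let $x^*$ be a solution, $x_k$ the iterates, and $y^*$, $y_k$ the corresponding values of the operator. The pseudo-Dunn property gives
$$\|y_k-y^*\|^2\le t\,a_k,\qquad a_k=\langle y_k,x_k-x^*\rangle .$$
In [1] this inequality is used to eliminate $a_k$. We use it to eliminate the squared norm, and so obtain $a_k\to0$. This single limit transfers the variational inequality from $x^*$ to every weak cluster point. The resulting proof dispenses with:

- the estimate $\|x_{k+1}-x_k\|\to0$ and the free parameter used to obtain it;
- the passage to the limit in the auxiliary problems, and hence the Lipschitz condition on the derivative of the auxiliary function;
- the second sequence, constructed in [1] by projection onto a hyperplane;
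- the Shih–Tan existence theorem, since each step is a strongly convex minimization.

Recognizing solutions through the vanishing of $\langle y,x-x^*\rangle$ is an established idea for paramonotone operators and their generalizations [3, 7]. Our contribution is the shortened argument, together with Theorem 3.3, which removes all continuity assumptions on the operator and for which we know no earlier reference. The detailed comparison above is with [1]; we have not had the full texts of [9, 12, 13] at hand. The other convergence results of [1, §3] are recovered at the end of §3. No proof below relies on a result quoted from the references.

## §2 Preliminaries

Let $X$ be a real Banach space and $C\subset X$ a nonempty closed convex set. Let $T$ be a set-valued operator from $C$ into $X^*$ with nonempty values and graph $G(T)$. Problem $(P1)$ asks for $x^*\in C$ and $y^*\in T(x^*)$ such that
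$$\langle y^*,z-x^*\rangle\ge0,\qquad\forall z\in C.\tag{1}$$

The operator $T$ has the *pseudo-Dunn property* with constant $t>0$ if, for all $(x,y),(x',y')\in G(T)$,
$$\langle y,x'-x\rangle\ge0\ \Longrightarrow\ \|y'-y\|^2\le t\,\langle y',x'-x\rangle.\tag{2}$$
Taking $x'=x$ shows that the values of such an operator are singletons, and in particular closed. We call $T$ *$(w,s)$-u.s.c.* if it is upper semicontinuous from the weak topology of $C$ to the norm topology of $X^*$.

Fix a Gâteaux differentiable function $M:X\to\mathbb R$ and steps $\varepsilon_k>0$, and write
$$D(z,x)=M(z)-M(x)-\langle M'(x),z-x\rangle .$$

**Algorithm 1.** Start from $x_0\in C$. Given $x_k$, take $y_k\in T(x_k)$ and solve the auxiliary problem $(P2)$: find $x_{k+1}\in C$ such that
$$\langle\varepsilon_ky_k+M'(x_{k+1})-M'(x_k),\,z-x_{k+1}\rangle\ge0,\qquad\forall z\in C.\tag{3}$$

The following strong convexity condition is in force throughout.

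**Assumption 1.** There is $b>0$ such that $D(z,x)\ge\frac b2\|z-x\|^2$ for all $x,z\in C$.

**Remark 2.1.** Only §3 of [1] was available to us. Definition (2) is the one used in its Lemma 3.6. The iteration (3), with $y_k\in T(x_k)$, is the one used in all its convergence estimates, although its existence paragraph evaluates $T$ at the unknown point.

The standing assumptions of [1] also include $\sum\varepsilon_k^2<\infty$. This contradicts the hypothesis $\varepsilon_k>\alpha>0$ of its Theorems 3.4 and 3.7 and is not used in their proofs, so we omit it from those results. We also omit its standing assumptions of weak monotonicity of $T$, $(l,w)$-upper semicontinuity of $T$ and $(l,w)$-continuity of $M'$. Each omission strengthens the statements.

## §3 Convergence Results

We begin by showing that each step of Algorithm 1 can be carried out, and by estimating its effect. The main theorem comes next, followed by its refinements and by two results on strong convergence.

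The first proposition is standard. Its estimates are the basic inequalities of mirror descent (compare [2, 8]), which rest on the three-point identity of Chen and Teboulle [5].

**Proposition 3.1.** *Under Assumption 1, problem $(P2)$ has a unique solution $x_{k+1}$. For all $z\in C$ and $u\in X^*$,*
$$D(z,x_{k+1})\le D(z,x_k)-\varepsilon_k\langle y_k,x_{k+1}-z\rangle-\tfrac b2\|x_{k+1}-x_k\|^2,\tag{4}$$
$$D(z,x_{k+1})+\varepsilon_k\langle u,x_{k+1}-x_k\rangle\le D(z,x_k)-\varepsilon_k\langle y_k,x_k-z\rangle+\frac{\varepsilon_k^2}{2b}\|y_k-u\|^2.\tag{5}$$

**Proof :** By Assumption 1, the function $f(z)=\varepsilon_k\langle y_k,z\rangle+D(z,x_k)$ satisfies
$$f(z)\ge f(w)+\langle f'(w),z-w\rangle+\tfrac b2\|z-w\|^2,\qquad z,w\in C.$$
So $f$ is bounded below and lower semicontinuous on $C$, and any solution of (3) is its unique minimizer on $C$. Taking $w=(z+z')/2$ gives $\frac b4\|z-z'\|^2\le f(z)+f(z')-2\inf_Cf$. Hence a minimizing sequence converges to a minimizer, whose first-order condition is (3).

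Expanding $D$ and using (3), we have
$$\begin{aligned}D(z,x_k)-D(z,x_{k+1})-D(x_{k+1},x_k)&=\langle M'(x_{k+1})-M'(x_k),z-x_{k+1}\rangle\\&\ge\varepsilon_k\langle y_k,x_{k+1}-z\rangle,\end{aligned}$$
which gives (4). For (5), put $d=x_{k+1}-x_k$, add $\varepsilon_k\langle u,d\rangle$ to both sides of (4), and use
$$\varepsilon_k\langle u-y_k,d\rangle-\tfrac b2\|d\|^2\le\frac{\varepsilon_k^2}{2b}\|y_k-u\|^2.\qquad\square$$

The next statement contains [1, Theorem 3.4].

**Theorem 3.2.** *Let Assumption 1 hold, let $(P1)$ be solvable, and let $T$ have the pseudo-Dunn property with constant $t$. Assume that, for some $\alpha,\beta>0$ and all $k$,*
$$\varepsilon_{k+1}\le\varepsilon_k,\qquad\alpha<\varepsilon_k<\frac{2b}{t+\beta}.$$
*Then every auxiliary problem has a unique solution, and $\{x_k\}$ is bounded. If $T$ is also $(w,s)$-u.s.c., then every weak cluster point of $\{x_k\}$ solves $(P1)$.*

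**Proof :** The iterates are well defined by Proposition 3.1. Fix $(x^*,y^*)$ as in (1) and set
$$a_k=\langle y_k,x_k-x^*\rangle,\qquad V_k=D(x^*,x_k)+\varepsilon_k\langle y^*,x_k-x^*\rangle.$$
Since $\langle y^*,x_k-x^*\rangle\ge0$, Assumption 1 and (2) give
$$V_k\ge\tfrac b2\|x_k-x^*\|^2,\qquad\|y_k-y^*\|^2\le t\,a_k.\tag{6}$$
Apply (5) with $z=x^*$ and $u=y^*$. Using $\varepsilon_{k+1}\le\varepsilon_k$ and (6), we get
$$V_{k+1}\le V_k-\varepsilon_k\Big(1-\frac{t\varepsilon_k}{2b}\Big)a_k\le V_k-\frac{\alpha\beta}{t+\beta}\,a_k.\tag{7}$$
By (6) and (7), $\{x_k\}$ is bounded, $a_k\to0$, and $y_k\to y^*$ in norm.

Now let $x_{k_i}\rightharpoonup\bar x$. Then $\bar x\in C$, and
$$\langle y^*,\bar x-x^*\rangle=\lim_i a_{k_i}=0.\tag{8}$$
Subtracting (8) from (1) gives $\langle y^*,z-\bar x\rangle\ge0$ for all $z\in C$. Finally, upper semicontinuity gives $\operatorname{dist}(y_{k_i},T(\bar x))\to0$, so $y^*$ belongs to the closed set $T(\bar x)$. □

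This completes the proof of the theorem of [1]. Continuity of $T$ entered only in the last sentence, and it can be avoided there too. We approach $\bar x$ along a segment, as in Minty's argument [10], with (2) taking the place of continuity.

**Theorem 3.3.** *All conclusions of Theorem 3.2 remain true without the assumption that $T$ is $(w,s)$-u.s.c.*

**Proof :** We must show that $y^*\in T(\bar x)$. Put $h=\bar x-x^*$, so that $\langle y^*,h\rangle=0$ by (8). For $0<s<1$, let $z=\bar x-sh\in C$ and $v\in T(z)$.

Suppose that $v\ne y^*$. Since $\langle y^*,z-x^*\rangle=0$, (2) gives $\langle v,h\rangle>0$. Then $\langle v,x_{k_i}-z\rangle\to s\langle v,h\rangle>0$, so for large $i$, (2) gives
$$\|y_{k_i}-v\|^2\le t\langle y_{k_i},x_{k_i}-z\rangle\longrightarrow ts\langle y^*,h\rangle=0.$$
This contradicts $y_{k_i}\to y^*\neq v$.

Hence $v=y^*$ and $\langle v,\bar x-z\rangle=0$. For $\bar y\in T(\bar x)$, (2) now gives $\|\bar y-y^*\|^2\le ts\langle\bar y,h\rangle$. Letting $s\to0$ yields $\bar y=y^*$. □

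An argument of Opial's type [11] then gives [1, Corollary 3.5].

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, let $X$ be reflexive and let $M'$ be sequentially weak-to-weak continuous on $C$. Then $\{x_k\}$ converges weakly to a solution of $(P1)$.*

**Proof :** It suffices to show that any two weak cluster points $\bar x,\hat x$ coincide. Both solve $(P1)$ with the same $y^*$, so either may replace $x^*$ in $V_k$, and both resulting sequences converge by (7). By (8), their difference is
$$M(\bar x)-M(\hat x)-\langle M'(x_k),\bar x-\hat x\rangle.$$
Comparing its limits along the two subsequences gives
$$0=\langle M'(\bar x)-M'(\hat x),\bar x-\hat x\rangle=D(\bar x,\hat x)+D(\hat x,\bar x)\ge b\|\bar x-\hat x\|^2.\qquad\square$$

**Remark 3.5.** The linear term in $V_k$ cannot simply be deleted. Take $C=[0,2]\times[0,1]$ in the Euclidean plane and $M=\frac12\|\cdot\|^2$. For $x=(\xi,\eta)$, let $T(x)=(-\rho,1)$, where $\rho=\eta/(1+\xi)\in[0,1]$. Then
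$$\langle T(x),x'-x\rangle=(\rho'-\rho)(1+\xi'),\qquad\langle T(x'),x'-x\rangle=(\rho'-\rho)(1+\xi),$$
so (2) holds with $t=1$. The origin is a solution, and $\varepsilon_k\equiv1$ is admissible. But $x_0=(1,1)$ gives $x_1=(3/2,0)$, so $D(0,x_1)>D(0,x_0)$.

We turn to strong convergence. For $\sigma,e>0$, call $T$ *$\sigma$-strongly pseudomonotone* with constant $e$ if, for all $(x,y),(x',y')\in G(T)$,
$$\langle y,x'-x\rangle\ge0\ \Longrightarrow\ \langle y',x'-x\rangle\ge e\|x'-x\|^\sigma.$$
Given a solution $x^*$, write $r_k=\|x_k-x^*\|$, $d_k=\|x_{k+1}-x_k\|$ and $D_k=D(x^*,x_k)$. In both theorems below $x^*$ is an arbitrary solution, so convergence to it also proves that it is unique.

The first is [1, Theorem 3.7]. We include it for completeness, with a condensed form of the argument given there.

**Theorem 3.6.** *Let Assumption 1 hold and let $x^*$ solve $(P1)$. Let $T$ be $2$-strongly pseudomonotone with constant $e$, with $\|y'-y\|\le\mu\|x'-x\|$ for all $(x,y),(x',y')\in G(T)$. If $\alpha<\varepsilon_k<2eb/(\mu^2+\beta)$ for some $\alpha,\beta>0$ and all $k$, then $x_k\to x^*$ in norm. If, in addition, $M'$ is $m$-Lipschitz on $C$ and $\theta=\frac m{e\alpha}+\frac\mu e<1$, then $r_{k+1}\le\frac\theta{1-\theta}r_k$.*

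**Proof :** Comparing $y_k$ with $y_{k+1}$ gives
$$\langle y_k,x_{k+1}-x^*\rangle\ge e\,r_{k+1}^2-\mu\,d_kr_{k+1}.\tag{9}$$
Insert this in (4) with $z=x^*$ and maximize over $d_k$:
$$D_{k+1}\le D_k-\varepsilon_k\Big(e-\frac{\varepsilon_k\mu^2}{2b}\Big)r_{k+1}^2\le D_k-\frac{\alpha e\beta}{\mu^2+\beta}\,r_{k+1}^2.$$
Hence $r_k\to0$. If $M'$ is $m$-Lipschitz, then (3) bounds the left side of (9) by $(m/\alpha)d_kr_{k+1}$. Therefore $r_{k+1}\le\theta d_k\le\theta(r_k+r_{k+1})$. □

The second is [1, Theorem 3.10]. A tangent-line inequality and a convergent product replace the two lemmas on sequences quoted there.

**Theorem 3.7.** *Let Assumption 1 hold and let $x^*$ solve $(P1)$. Let $T$ be $\sigma$-strongly pseudomonotone with constant $e$, with $\|y\|\le p\|x\|+q$ on $G(T)$ for some $p,q>0$. If $\sum\varepsilon_k=\infty$ and $\sum\varepsilon_k^2<\infty$, then $x_k\to x^*$ in norm.*

**Proof :** Since $r_k^2\le2D_k/b$, the growth condition gives $\|y_k\|^2\le2bK(1+D_k)$ for some constant $K$. By (5) with $z=x^*$ and $u=0$,
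$$1+D_{k+1}\le(1+K\varepsilon_k^2)(1+D_k)-e\,\varepsilon_kr_k^\sigma.\tag{10}$$
As $\prod(1+K\varepsilon_k^2)<\infty$, the sequences $D_k$, $r_k$ and $\|y_k\|$ are bounded. Summing (10) then gives $\sum\varepsilon_kr_k^\sigma<\infty$.

Taking $z=x_k$ in (4) gives $b\,d_k^2\le\varepsilon_k\|y_k\|d_k$, so $d_k\le\zeta\varepsilon_k$ for some constant $\zeta$. By convexity of $r\mapsto r^{\sigma+1}$,
$$r_{k+1}^{\sigma+1}\ge r_k^{\sigma+1}-(\sigma+1)\zeta\,\varepsilon_kr_k^\sigma.$$
Thus the bounded sequence $r_k^{\sigma+1}+(\sigma+1)\zeta\sum_{j<k}\varepsilon_jr_j^\sigma$ is nondecreasing, and so $r_k$ converges. Its limit is zero, because $\sum\varepsilon_kr_k^\sigma<\infty$ while $\sum\varepsilon_k=\infty$. □
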